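\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\KL}{\operatorname{KL}_\lambda}
\newcommand{\alg}{\textsc{A-Jump}}

\title{Approximating Every Markov Option by a\\ Sparse Hierarchy of Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Options can reduce the number of passes of value iteration, but the model of a single option in a sparse stochastic MDP can be a dense matrix. We show that this matrix can always be approximated by a sparse hierarchy. Fix $\delta,\epsilon>0$. Every Markov option in a discounted MDP with $n$ states and $m$ transitions has an acyclic model with $O(mn^{\delta})$ edges and constant depth whose outcome distribution, from every start state, is within total variation distance $\epsilon$ of the true one. The bounds do not depend on the discount factor or on the duration of the option. One model serves all reward and value functions, with additive error $\epsilon$ times the value range. Size $mn^{o(1)}$ is possible at depth $n^{o(1)}$. These results hold for the absorption probabilities of any finite absorbing Markov chain, and the model can be built in randomized polynomial time. We also show that hierarchy is necessary: for some chains with $m=O(n)$, every model of depth $d$ and accuracy $1/(100d)$ has $\Omega((n/\log n)^{1+1/d})$ edges.
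\end{abstract}

\section{Introduction}

An option \citep{sutton1999} lets a planner look many steps ahead in one backup. This saves time only if the backup is cheap. In a deterministic Markov decision process (MDP), a deterministic option takes each state to one other state, so its model is small. In a stochastic MDP an option may end almost anywhere. Its model can then have order $n^2$ entries, although the MDP has only $O(n)$ transitions.

\citet{jinnai2019} formalized the search for options that minimize planning time, which they measure in passes of value iteration (VI). They work mainly with \emph{point options}, which have one initiation state and one termination state, partly because each of these adds a fixed cost to a pass. They observe that an option with a single termination state is a collection of point options. This leaves a basic question about all other options: \emph{can an arbitrary stochastic behavior be described by few point-to-point jumps, in a way that can be reused for every reward function?}

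The usual ways of compressing a model do not answer it. Bottleneck decompositions and spectral methods need special structure. Dropping small entries can discard all of the probability. A few stored sample outcomes per state are accurate for a value function fixed in advance, but not for all value functions at once.

We show that the answer is yes, up to a small additive error, if the jumps are arranged in a hierarchy. A \emph{jump model} is an acyclic Markov chain that imitates the outcome of an option. Its size is the cost of backing up the option at all states, and its depth is the number of parallel steps in that backup. For an MDP with $n$ states and $m$ transitions, we prove the following.
\begin{enumerate}
\item For fixed $\delta,\epsilon>0$, every Markov option has a jump model of size $O(mn^\delta)$ and depth $O_{\delta,\epsilon}(1)$, with total variation error at most $\epsilon$ at every state.
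\item Whenever $1/\epsilon=n^{o(1)}$, it has one of size $mn^{o(1)}$ and depth $n^{o(1)}$.
\item Both can be found in randomized polynomial time, without knowing the reward.
\item Some absorbing chains with $O(n)$ transitions need size $\Omega((n/\log n)^{1+1/d})$ at depth $d$ and error $1/(100d)$. So the depth must grow as $\delta$ and $\epsilon$ tend to zero.
\end{enumerate}
The upper bounds assume nothing about reversibility, mixing, rank or geometry, and they are independent of the horizon. They apply in particular to the successor representation of any policy and to the personalized PageRank matrix of any directed graph. To our knowledge, no sparse model of bounded depth was known for these objects in general.

For planning, this means that a pass of VI with $k$ arbitrary Markov options can be approximated with $O(kmn^\delta)$ operations in a constant number of parallel steps, on every task. An approximate outcome of an option can also be sampled in constant time, however long the option runs. Our results concern how options are represented. They do not decide which options to use.

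\section{Background}

\subsection{Markov Decision Processes and Planning}

Let $\langle\cS,\cA,R,T,\gamma\rangle$ be a finite MDP with $n=|\cS|\ge2$, rewards in $[0,R_{\max}]$ and discount $\gamma<1$. Let $m$ be the number of triples with $T(s,a,s')>0$. Values lie in $[0,\Vmax]$, where $\Vmax=R_{\max}/(1-\gamma)$. We hold $T$ and $\gamma$ fixed and call each reward function a \emph{task}. Planning means approximating the optimal value function $V^*$ of a task at every state.

We write $x_+=\max(x,0)$, applied entrywise, and $\nnz$ for the number of nonzero entries of a matrix. Running times count operations on real numbers, including logarithms, exponentials and random draws, at unit cost.

\subsection{Options and Value Iteration}

A Markov option $o=(\mathcal I,\pi,\beta)$ consists of an initiation set, a stationary policy, and a termination probability $\beta(s)$ for each state. Its multi-time model \citep{precup1998} gives the expected discounted reward $R_\gamma(s,o)$ and the discounted termination probabilities $T_\gamma(s,o,s')$. A pass of VI replaces $V(s)$ by the largest backup
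$R_\gamma(s,o)+\sum_{s'}T_\gamma(s,o,s')V(s')$
over the actions and options available at $s$. Both parts of the model are absorption probabilities of one Markov chain.

\begin{definition}[Absorbing chain]
An absorbing chain has states $\cS$, outcomes $\cY$, and nonnegative matrices $Q\in\mathbb R^{\cS\times\cS}$ and $B\in\mathbb R^{\cS\times\cY}$. The rows of $[\,Q\ B\,]$ sum to one, and $Q^t\to0$. It has $\nnz(Q)+\nnz(B)$ transitions. We put $\Gamma=\sum_{t\ge0}Q^t$ and call $G=\Gamma B$ its \emph{outcome matrix}.
\end{definition}

The chain of an option $o$ moves as follows. At $s$, draw $a\sim\pi(s)$. With probability $1-\gamma$, stop with outcome $(s,a)$. Otherwise draw $s'\sim T(s,a,\cdot)$. Stop with outcome $s'$ with probability $\beta(s')$, and continue from $s'$ otherwise.

This chain has at most $3m$ transitions and does not depend on $R$. Its outcome matrix $G_o$ has $G_o(s,s')=T_\gamma(s,o,s')$. The entry $G_o(s,(x,a))$ is $1-\gamma$ times the expected discounted number of uses of $(x,a)$. Hence
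\begin{equation}\label{eq:backup}
R_\gamma(s,o)+\sum_{s'}T_\gamma(s,o,s')V(s')=(G_of_V)(s),
\end{equation}
where $f_V(x,a)=R(x,a)/(1-\gamma)$ and $f_V(s')=V(s')$. When $\beta\equiv0$, the matrix $G_o$ is the normalized successor representation of $\pi$.

\subsubsection{Jump models}

\begin{definition}[Jump model]
A jump model is a finite directed acyclic graph with an entry node for each $s\in\cS$. Its sinks are the outcomes, and every other node has a probability distribution on its outgoing edges. Its \emph{size} is its number of edges, and its \emph{depth} is the largest number of edges on a path. Let $\widetilde G(s,\cdot)$ be the law of the sink reached from the entry node of $s$. The model is \emph{$\epsilon$-accurate} if
\[
\tfrac12\|\widetilde G(s,\cdot)-G(s,\cdot)\|_1\le\epsilon\qquad\text{for every }s\in\cS .
\]
\end{definition}

Accuracy is equivalent to $\|\widetilde Gf-Gf\|_\infty\le\epsilon$ for \emph{all} $f:\cY\to[0,1]$. To compute $\widetilde Gf$, place $f$ on the sinks and let each node average its successors. This uses each edge once.

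\section{Complexity Results}

Our main result gives a tradeoff between size and depth.

\begin{theorem}\label{thm:main}
Let $J\ge1$ be an integer and let $0<\epsilon<1$. Every absorbing chain with $n\ge2$ states and $m$ transitions has an $\epsilon$-accurate jump model with
\[
\text{depth at most } 2J\Big(\frac{144J}{\epsilon}\Big)^{J}+2
\quad\text{and size }\
O\Big(m\,n^{2/J}\,J^2\Big(\frac{144J}{\epsilon}\Big)^{3J}\log^2n\Big).
\]
A randomized algorithm always returns such a model, in expected time polynomial in this size bound.
\end{theorem}

The proof is in Section~\ref{sec:alg} and the appendix. Taking $J=\lceil3/\delta\rceil$ gives size $O_{\delta,\epsilon}(mn^\delta)$ at constant depth. For $\epsilon\ge1/n$ and large $n$, put $h=\log(\epsilon^{-1}\log n)$ and $J=\lceil\sqrt{(\log n)/h}\,\rceil$. Then the depth and the ratio of size to $m$ are both $2^{O(\sqrt{h\log n})}$. This is $n^{o(1)}$ when $1/\epsilon=n^{o(1)}$.

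A table of outcome probabilities has depth one. A model that passes through one layer of subgoals, or a nonnegative low-rank factorization, has depth two. The next theorem shows that neither can replace a hierarchy.

\begin{theorem}\label{thm:lower}
For every $N=2^k$ with $k\ge1$, there is an absorbing chain with $n=2kN$ states and $2n$ transitions with the following property. For every $d\ge1$, a jump model of depth at most $d$ and accuracy $\epsilon\le1/(100d)$ has size at least $N^{1+1/d}/168$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Consequences for Planning}

Let $\cO$ be a set of Markov options, each with an $\epsilon$-accurate jump model $\widetilde G_o$. A \emph{compiled pass} is a pass of VI that backs up the primitive actions exactly and uses $(\widetilde G_of_V)(s)-\epsilon\Vmax$ as the backup of $o$. Its cost is proportional to $m$ plus the total size of the models. For $k\ge1$ options and fixed $\delta,\epsilon$, Theorem~\ref{thm:main} makes this $O(kmn^\delta)$.

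\begin{theorem}\label{thm:plan}
For every task and every initial value function with values in $[0,\Vmax]$:
\begin{enumerate}
\item After $\ell$ compiled passes, the value function is within $2\ell\epsilon\Vmax$ of the result of $\ell$ exact passes with $\cA\cup\cO$.
\item Each compiled pass multiplies $\|V-V^*\|_\infty$ by at most $\gamma$. In particular, the values converge to $V^*$ exactly.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cT_{\cA}$, $\cT_{\cO}$ and $\widetilde\cT$ denote a primitive pass, an exact pass with $\cA\cup\cO$, and a compiled pass. If $V$ has values in $[0,\Vmax]$, so does $f_V$. By \eqref{eq:backup} and accuracy,
\[
\cT_{\cA}V\ \le\ \widetilde\cT V\ \le\ \cT_{\cO}V\ \le\ \widetilde\cT V+2\epsilon\Vmax .
\]
Both $\cT_{\cA}$ and $\cT_{\cO}$ preserve the range $[0,\Vmax]$, and both are $\gamma$-contractions with fixed point $V^*$ \citep{sutton1999}. The first two inequalities therefore show that $\widetilde\cT$ preserves this range and satisfies claim 2. The last two give
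$\|\widetilde\cT V-\cT_{\cO}V'\|_\infty\le2\epsilon\Vmax+\|V-V'\|_\infty$,
and claim 1 follows by induction.
\end{proof}

We note three further uses of Theorem~\ref{thm:main}.

\paragraph{Transfer.} Regard $k$ policies as options that never terminate. Starting from $V=0$, one compiled pass returns a function between $\max_jV^{\pi_j}-2\epsilon\Vmax$ and $V^*$. So the same $k$ models approximately solve every task for which one of the policies is nearly optimal.

\paragraph{Simulation.} Store an alias table at each node. For fixed $\delta,\epsilon$, this takes $O(mn^\delta)$ space and produces a sample from $\widetilde G(s,\cdot)$ in constant time. Any number of independent samples can be drawn, from adaptively chosen states.

\paragraph{Linearly solvable control.} Suppose an agent may alter the transitions of an absorbing chain, pays the Kullback--Leibler divergence of each alteration, and receives a terminal reward $r(y)\in[0,c]$. Its optimal value is $\ln(Ge^r)$ \citep{todorov2009}. Since $\ln$ is $1$-Lipschitz on $[1,\infty)$, the function $\ln(\widetilde Ge^r)$ is within $\epsilon(e^c-1)$ of it. Here one jump model serves all such $r$, although the optimal policy changes with $r$.

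\section{Approximation Algorithm}\label{sec:alg}

We describe an algorithm, \alg, that is accurate on average over a given start distribution $\sigma$. Running it $O(\log n)$ times will give Theorem~\ref{thm:main}.

Let $\rho=\sigma\Gamma$ be the vector of expected visit counts. We discard the states that cannot be reached from the support of $\sigma$, so that $\rho>0$. The symbol $n$ still denotes the original number of states. The parameters are
\begin{equation}\label{eq:param}
\lambda=n^{1/J},\quad
\Lambda=1+\lceil\log_2n\rceil,\quad
\alpha=\frac{\epsilon}{144J},\quad
e_j=\alpha^{J-j},\quad
K=\Big\lceil\frac{16\lambda^2\Lambda}{e_0^2}\Big\rceil ,
\end{equation}
where $0\le j\le J$. We write $\KL$ for Kullback--Leibler divergence with logarithms to base $\lambda$.

The model is built from the sinks upward. Put $b(v)=\sum_yB(v,y)$. For each $v$ with $b(v)>0$, create a \emph{base node} that moves to outcome $y$ with probability $B(v,y)/b(v)$. It then suffices to approximate $L=\Gamma\operatorname{diag}(b)$, the law of the last state before absorption, because applying a stochastic matrix does not increase $\ell_1$ distance. For any node $i$, let $\mu_i$ be the law of the base node reached from $i$, viewed as a distribution on the $n$ states. Let $\mu$ be the matrix with these rows.

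The algorithm keeps a set $Z$ of \emph{active} nodes and two nonnegative matrices, with rows indexed by states and columns by nodes. The matrix $E$ holds the entry edges chosen so far. The matrix $C$ is supported on the active columns and represents what remains to be done. The current approximation to $L$ is
\begin{equation}\label{eq:inv}
E\mu+\Gamma C\mu .
\end{equation}
One can read $C(v,i)$ as an amount of $\mu_i$ that the chain emits at each visit to $v$. The aim is to remove the second term, which still involves running the chain. We track the weight and the potential
\[
W(C)=\sum_{v,i}\rho(v)C(v,i),\qquad
\Phi(C)=\sum_{v,i}\rho(v)C(v,i)\,\KL(\mu_i\,\|\,\mathrm{unif}),
\]
where $\mathrm{unif}$ is uniform on the $n$ states. Each divergence in $\Phi$ lies in $[0,J]$.

The first lemma writes $\Gamma C$ exactly as a sparse part plus a remainder whose emissions are all small.

\begin{lemma}[Split]\label{lem:split}
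Suppose $W(C)\le2$. In polynomial time one can compute nonnegative matrices $U,C'$, supported on the active columns, and thresholds $t(v)>0$ such that:
\begin{enumerate}
\item $\Gamma C=U+\Gamma C'$;
\item every row of $U$ has at most $K$ nonzero entries, and $\nnz(C')\le\nnz(C)+Km$;
\item $C'(v,i)\le t(v)$ for all $v,i$, and $\sum_v\rho(v)t(v)\le2\Lambda/K$;
\item $W(C')\le W(C)$ and $\Phi(C')\le\Phi(C)$.
\end{enumerate}
\end{lemma}

\begin{example}
At a state $v$, the split adds the emissions $C(v,\cdot)$ to the expected row of $U$ at the next state, and cuts the sum at height $t(v)$. If the sum is $(0.5,0.1,0.1,0.1)$ and $t(v)=0.1$, then $U(v,\cdot)=(0.4,0,0,0)$ and $C'(v,\cdot)=(0.1,0.1,0.1,0.1)$. The first node gets an entry edge and is passed back to the predecessors of $v$. What stays at $v$ is an even mixture.
\end{example}

After a split, let $w(v)=\sum_iC'(v,i)$. Where $w(v)>0$, let $\nu_v=\sum_iC'(v,i)\mu_i/w(v)$ be the mixture emitted at $v$. Define the \emph{gain}
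\[
g=\sum_{v,i:\ C'(v,i)>0}\rho(v)C'(v,i)\,\KL(\mu_i\,\|\,\nu_v).
\]
If the gain is large, turning the mixtures into new nodes lowers the potential. If it is small, the nodes within a mixture overlap, and most of them can be dropped.

\begin{lemma}[Thin]\label{lem:thin}
Let $C'$ be the output of Lemma~\ref{lem:split}. Keep each active node independently with probability $p=1/(4\lambda)$. Obtain $C''$ from $C'$ by dividing the kept columns by $p$ and setting the others to zero. With probability at least $1/4$, all of the following hold:
\begin{enumerate}
\item at most $|Z|/\lambda$ nodes are kept;
\item the \emph{thinning error} $\sum_v\rho(v)\big\|\sum_i(C''-C')(v,i)\mu_i\big\|_1$ is at most $8g+4e_0$;
\item $\Phi(C'')\le\Phi(C')+4Je_0$.
\end{enumerate}
\end{lemma}

\subsection{\alg}

Start with $Z$ equal to the set of base nodes, $C=\operatorname{diag}(b)$, $E=0$, and a counter $j=0$. While $|Z|>K$, repeat the following steps.
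\begin{enumerate}
\item \textbf{Split.} Apply Lemma~\ref{lem:split}, add $U$ to $E$, and compute the gain $g$.
\item \textbf{Mix, if $g>e_j$.} For each $v$ with $w(v)>0$, create a node that moves to $i$ with probability $C'(v,i)/w(v)$. Let $Z$ be the set of new nodes. Let $C$ have entry $w(v)$ at state $v$ and its new node, and zeros elsewhere. Reset $j$ to $0$.
\item \textbf{Thin, otherwise.} Repeat the sampling of Lemma~\ref{lem:thin} until its three conclusions hold. Let $Z$ be the set of kept nodes, set $C=C''$, and increase $j$ by one.
\end{enumerate}
When $|Z|\le K$, add $\Gamma C$ to $E$, set $C=0$, and stop. Nodes that cease to be active remain in the graph.

The thresholds $e_j$ grow geometrically with the counter. As a result, the error of a run of thinning steps is a small fraction of the gain of the mixing step that follows it. Since the potential is at most $J$ at the start, this controls both the total error and the number of layers.

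\begin{theorem}\label{thm:alg}
Let $D=2J/e_0$. \alg{} has the following properties:
\begin{enumerate}
\item It performs at most $D$ mixing steps and at most $J(D+1)$ splits.
\item Its output satisfies $\sum_s\sigma(s)\|(E\mu)(s,\cdot)-L(s,\cdot)\|_1\le\epsilon/2$.
\item It creates $O(DJKm)$ edges, counting the nonzero entries of $E$.
\item Its expected running time is polynomial in $m$, $J$ and $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:alg}, which also proves Lemmas~\ref{lem:split} and~\ref{lem:thin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \alg{} with $\sigma$ uniform on the states that do not yet have an entry node. By property 2, at least half of them satisfy $\|(E\mu)(s,\cdot)-L(s,\cdot)\|_1\le\epsilon$. For each such $s$, the sum of the row $E(s,\cdot)$ is within $\epsilon$ of one. Normalize that row and use it as the distribution of the entry node of $s$. Normalization changes $(E\mu)(s,\cdot)$ by at most $\epsilon$ in $\ell_1$, so the total variation error at $s$ is at most $\epsilon$.

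After at most $\Lambda$ runs, every state has an entry node. The graphs of different runs share only their sinks. A path has one entry edge, at most $D$ edges leaving mixture nodes, and one edge leaving a base node. The depth is therefore at most $D+2$, and the size is $O(\Lambda DJKm)$. Substituting \eqref{eq:param} gives the stated bounds.
\end{proof}

\section{Related Work}

\citet{jinnai2019} study which options minimize the number of passes, taking the option models as given. \citet{wan2022} also account for the cost of a pass, by limiting the options available at each state. \citet{silver2012} compose option models recursively, and \citet{ciosek2015} combine them with state aggregation. Reward-independent models include the successor representation \citep{dayan1993} and universal option models \citep{yao2014}, and \citet{barreto2017} use successor features for transfer across tasks. In tabular form, these models are the dense matrices that Theorem~\ref{thm:main} compresses.

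The closest work in aim builds multiscale representations for many tasks at once. \citet{maggioni2006} evaluate policies with diffusion wavelets, whose efficiency depends on the compressibility of powers of the transition matrix. \citet{saxe2017} build hierarchies for linearly solvable MDPs and obtain size $O(n\log n)$ on a ring. Theorem~\ref{thm:main} needs no such structure.

Indexes for personalized PageRank use hubs \citep{jeh2003}, stored samples \citep{fogaras2005}, or rounding and sketches \citep{sarlos2006}. The nearly linear space bounds of the last two approaches control errors in individual entries, rather than the total variation error of a row.

Laplacian solvers \citep{peng2014,cohen2018} apply the inverse in nearly linear time, with polylogarithmic dependence on accuracy and condition number. For evaluating one reward sequentially, they have better guarantees than our construction. They use subtraction and a growing number of rounds, and they do not provide a Markov chain that can be sampled in a few steps.

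Theorem~\ref{thm:main} is an analogue for Markov chains of hopsets in undirected graphs \citep{cohen2000}, especially those with constant hopbound \citep{elkin2019}. For directed reachability, $mn^\delta$ shortcuts can leave a polynomial diameter when $\delta$ is small \citep{hesse2003}. Our chains are directed, but a jump model may lose outcomes of small total probability.

The proof draws on several known ideas. The invariant \eqref{eq:inv} is that of backward push algorithms \citep{andersen2007}. The split combines the thresholding of \citet{misra1982} with an obstacle problem like that of the divisible sandpile \citep{levine2009}. Connecting directly where few centers are near, and sampling where many are, is standard for hopsets. Entropy increments and separated error scales appear in regularity lemmas \citep{alon2000,tao2006}. Theorem~\ref{thm:lower} adapts rectangle arguments for exact monotone computation of Sylvester matrices \citep[see][]{jukna2013} to total variation error.

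\section{Conclusions}

At any fixed accuracy, every Markov option has a reward-independent model of constant depth whose size exceeds that of the MDP by an arbitrarily small power of $n$. Bottlenecks and low rank are not needed for such a model to exist, but several levels of hierarchy can be.

The result has limits. The error is additive in the value range, and the size bound is useful only when $1/\epsilon$ is at most a small power of $n$. The internal nodes are predictions and need not be executable options. Building the model costs more than evaluating one task, so it pays off only through reuse.

Two questions remain open. For size $mn^\delta$ and accuracy of order $\delta$, our depth bound is exponential in $\delta^{-1}\log\delta^{-1}$, while the lower bound is linear in $\delta^{-1}$. We do not know which is closer to the truth. We also do not know whether the construction can be carried out in almost linear time.

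\appendix

\section{Appendix: Analysis of \alg}\label{app:alg}

\subsection{Splitting}

For any $h\in\mathbb R^{\cS}$, the optimal stopping equation $u=(h+Qu)_+$ has a unique solution, and that solution is nondecreasing in $h$. To see this, let $\Psi(u)=(h+Qu)_+$. Then $|\Psi^k(u)-\Psi^k(u')|\le Q^k|u-u'|$ entrywise, so some power of $\Psi$ is a contraction. Moreover, $\Psi$ is monotone in both $u$ and $h$. The equation is a linear complementarity problem for the M-matrix $I-Q$, and it can be solved with at most $n$ linear solves \citep{chandra1970}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $C_i$ for column $i$ of $C$. For any positive threshold vector $t$, define the columns of $U$ and $C'$ by
\[
U_i=(C_i-t+QU_i)_+,\qquad
C'_i=C_i+QU_i-U_i=\min(C_i+QU_i,\ t).
\]
Then $0\le C'(v,i)\le t(v)$, with $C'(v,i)=t(v)$ whenever $U(v,i)>0$. Also $(I-Q)U=C-C'$, which gives claim 1. Multiplying claim 1 by $\sigma$ gives $\rho C_i=\sigma U_i+\rho C'_i\ge\rho C'_i$ for every $i$. Both $W$ and $\Phi$ are nonnegative combinations of these column weights, so claim 4 follows.

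It remains to choose $t$. Call $v$ \emph{crowded} if $U(v,\cdot)$ has more than $K$ nonzero entries. At such a state, at least $K+1$ entries of $C'(v,\cdot)$ equal $t(v)$. Hence, for any $t$,
\begin{equation}\label{eq:crowd}
\sum_{v\text{ crowded}}\rho(v)t(v)\le\frac{W(C')}{K+1}<\frac2K .
\end{equation}
Start with $t(v)=2/(nK\rho(v))$, so that $\sum_v\rho(v)t(v)\le2/K$. As long as some state is crowded, double $t$ at all crowded states and recompute $U$.

Raising $t$ can only lower $U$. So a state that is not crowded never becomes crowded. A state that is crowded after $k$ rounds has therefore been doubled $k$ times, and has $\rho(v)t(v)=2^{k+1}/(nK)$. By \eqref{eq:crowd}, this forces $2^k<n$. Thus there are at most $\lceil\log_2n\rceil$ rounds of doubling.

By \eqref{eq:crowd} again, each round adds less than $2/K$ to $\sum_v\rho(v)t(v)$. This proves claim 3. At the end no state is crowded. Since $0\le C'\le C+QU$ and $\nnz(QU)\le K\nnz(Q)$, claim 2 follows.
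\end{proof}

\subsection{Thinning}

We first record an inequality. Let $\phi(x)=x\ln x-x+1$. This function is convex and nonnegative, and $\phi'(\lambda)=\ln\lambda>0$. Hence $\phi(x)\ge(x-\lambda)_+\ln\lambda$. If a distribution $\theta$ is supported within the support of a distribution $\nu$, it follows that
\begin{equation}\label{eq:excess}
\|(\theta-\lambda\nu)_+\|_1
\le\frac1{\ln\lambda}\sum_{y:\ \nu(y)>0}\nu(y)\,\phi\Big(\frac{\theta(y)}{\nu(y)}\Big)
=\KL(\theta\,\|\,\nu).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\zeta_i=1/p-1$ if node $i$ is kept and $\zeta_i=-1$ otherwise, so that $(C''-C')(v,i)=\zeta_iC'(v,i)$. The $\zeta_i$ are independent, with $\bE\zeta_i=0$, $\bE\zeta_i^2\le1/p$ and $\bE|\zeta_i|\le2$. By Cauchy--Schwarz, Lemma~\ref{lem:split} and \eqref{eq:param},
\begin{equation}\label{eq:cs}
\sum_v\rho(v)\sqrt{\frac{\lambda\,t(v)w(v)}{p}}
\le\sqrt{\frac{\lambda}{p}\cdot\frac{2\Lambda}{K}\cdot W(C')}
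\le\sqrt{\frac{16\lambda^2\Lambda}{K}}\le e_0 .
\end{equation}

Fix $v$ with $w(v)>0$. For each $i$ with $C'(v,i)>0$, write $\mu_i=a_i+r_i$, where $a_i=\min(\mu_i,\lambda\nu_v)$ and $r_i=(\mu_i-\lambda\nu_v)_+$. We have $C'(v,i)\le t(v)$ and $a_i(y)^2\le\lambda\nu_v(y)\mu_i(y)$. So for every $y$,
\[
\bE\Big(\sum_i\zeta_iC'(v,i)a_i(y)\Big)^2
\le\frac{t(v)\,\lambda\nu_v(y)}{p}\sum_iC'(v,i)\mu_i(y)
=\frac{\lambda\,t(v)w(v)}{p}\,\nu_v(y)^2 .
\]
Taking square roots and summing over $y$ gives
\[
\bE\Big\|\sum_i\zeta_iC'(v,i)a_i\Big\|_1\le\sqrt{\lambda\,t(v)w(v)/p}.
\]
For the other part, the triangle inequality and \eqref{eq:excess} give
\[
\bE\Big\|\sum_i\zeta_iC'(v,i)r_i\Big\|_1\le2\sum_iC'(v,i)\,\KL(\mu_i\,\|\,\nu_v).
\]
Multiply both bounds by $\rho(v)$, sum over $v$, and use \eqref{eq:cs}. The expected thinning error is at most $e_0+2g$.

Next put $d_i=\KL(\mu_i\,\|\,\mathrm{unif})\in[0,J]$. The same variance computation gives
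\[
\bE\,|\Phi(C'')-\Phi(C')|
\le\sum_v\rho(v)\,\bE\Big|\sum_i\zeta_iC'(v,i)d_i\Big|
\le J\sum_v\rho(v)\sqrt{\frac{t(v)w(v)}{p}}\le Je_0 .
\]
Finally, the expected number of kept nodes is $|Z|/(4\lambda)$. By Markov's inequality, each of the three conclusions fails with probability at most $1/4$. A union bound completes the proof.
\end{proof}

\subsection{The Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Effect of each step.} Initially \eqref{eq:inv} equals $L$. Also $W=\sigma\Gamma b=1$, and $\Phi=J$ because each $\mu_i$ is a point mass.

By Lemma~\ref{lem:split}, a split leaves \eqref{eq:inv} unchanged and increases neither $W$ nor $\Phi$.

A mixing step gives the new node of $v$ the distribution $\nu_v$. It leaves $C\mu$ unchanged, and hence also \eqref{eq:inv} and $W$. It lowers $\Phi$ by exactly $g$, because
\[
\sum_iC'(v,i)\,\KL(\mu_i\,\|\,\mathrm{unif})-w(v)\,\KL(\nu_v\,\|\,\mathrm{unif})
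=\sum_iC'(v,i)\,\KL(\mu_i\,\|\,\nu_v).
\]

A thinning step changes \eqref{eq:inv} by $\Gamma(C''-C')\mu$. Since $\Gamma\ge0$ and $\sigma\Gamma=\rho$, the $\sigma$-average of the $\ell_1$ norms of the rows of this change is at most the thinning error. Each $\mu_i$ has total mass one, so $W$ also changes by at most the thinning error. If the counter is $j$, then $g\le e_j$ and $e_0\le e_j$. By Lemma~\ref{lem:thin}, the error is at most $12e_j$ and $\Phi$ increases by at most $4Je_j$.

\emph{Epochs.} We always have $|Z|\le n/\lambda^j$. The loop runs only when $|Z|>K\ge1$, so $j\le J-1$ at the start of each iteration. Divide the run into epochs, ending an epoch after each mixing step. A completed epoch consists of thinning steps at counters $0,\dots,j-1$, for some $j\ge0$, followed by a mixing step with gain $g>e_j$. The last epoch has only thinning steps. Every epoch has at most $J$ splits.

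Since $\alpha\le1/2$, we have $\sum_{i<j}e_i\le2\alpha e_j$ for every $j\le J$. In a completed epoch with final gain $g$, the thinning errors therefore sum to at most $24\alpha g$. The thinning steps raise $\Phi$ by at most $8J\alpha g\le g/2$, so the epoch as a whole lowers $\Phi$ by at least $g/2$. The potential starts at $J$ and is nonnegative. Thus
\begin{equation}\label{eq:gains}
\text{the gains of all mixing steps sum to at most }2J .
\end{equation}
An epoch that has not been completed contributes error at most $12\sum_{i<J}e_i\le24\alpha$. So at every point of the run, the total thinning error is at most
\begin{equation}\label{eq:total}
48J\alpha+24\alpha\le72J\alpha=\epsilon/2 .
\end{equation}

These bounds hold for every initial segment of the run in which each split is applied with $W\le2$. At the end of such a segment, \eqref{eq:total} gives $W\le1+\epsilon/2\le2$. By induction, the hypothesis of Lemma~\ref{lem:split} holds throughout.

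\emph{The four properties.} Every mixing step has gain greater than $e_0$. By \eqref{eq:gains}, there are at most $D$ mixing steps and at most $D+1$ epochs. This proves property 1.

The final step leaves \eqref{eq:inv} unchanged and makes it equal to $E\mu$. Property 2 follows from \eqref{eq:total}.

An epoch starts with $\nnz(C)\le n\le m$. Each split adds at most $Km$ nonzero entries, and thinning adds none. So a mixing step creates at most $m+JKm$ edges. Each split, and the final step, adds at most $nK$ nonzero entries to $E$. The base nodes have at most $m$ edges in total. This proves property 3.

There are never more than $n$ active nodes, and their distributions $\mu_i$ can be stored explicitly. Each split, each computation of $g$, and each test of the conclusions of Lemma~\ref{lem:thin} then takes time polynomial in $n$. A thinning step needs at most four trials in expectation. This proves property 4.
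\end{proof}

\section{Appendix: Necessity of Hierarchy}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The chain.} The states are triples $(i,a,c)$ with $0\le i<k$, $a\in\{0,1\}^k$ and $c\in\{0,1\}$. From such a state, draw a fair bit $\xi$. Add $a_{i+1}\xi$ to $c$ modulo two, overwrite $a_{i+1}$ with $\xi$, and increase $i$. Triples with $i=k$ are the outcomes.

From $(0,a,c)$ the chain ends at $(k,a',c')$, where $a'$ is uniform and $c'=c+\langle a,a'\rangle$ modulo two. Let $H$ be the $2N\times2N$ matrix with entries $(-1)^{c+c'+\langle a,a'\rangle}$. It is the tensor product of an $N\times N$ Hadamard matrix and a $2\times2$ sign matrix of rank one, so its spectral norm is $2\sqrt N$. For a start $x$ in layer zero, $G(x,y)=1/N$ if $H(x,y)=1$, and $G(x,y)=0$ otherwise.

\emph{Typical pairs and good nodes.} Take an $\epsilon$-accurate model of depth at most $d$ and size $s$. Run it from a uniformly random start $X$ in layer zero, and let $Y$ be the outcome. Call $(x,y)$ \emph{typical} if $0<\widetilde G(x,y)\le2G(x,y)$. A typical pair has $H(x,y)=1$ and occurs with probability at most $1/N^2$. Wherever $\widetilde G>2G$ we have $\widetilde G<2(\widetilde G-G)$. So $(X,Y)$ is atypical with probability at most $2\epsilon$.

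For a non-sink node $z$, let $p_z$ be the probability that the walk visits it. Ignore nodes with $p_z=0$. Call $z$ \emph{good} if, given a visit to $z$, the pair $(X,Y)$ is atypical with probability less than $1/16$. A walk visits at most $d$ non-sink nodes, so
\begin{equation}\label{eq:bad}
\sum_{z\text{ not good}}p_z\le16\cdot d\cdot2\epsilon\le0.32 .
\end{equation}

\emph{Good nodes are rarely visited.} Condition on a visit to a good node $z$. By the Markov property, $X$ and $Y$ are independent, with laws $q_1$ and $q_2$, say. Let $\tau_1$ be the largest number such that $q_1(X)\ge\tau_1$ with probability at least $1/4$. Define $\tau_2$ in the same way for $q_2(Y)$.

Both inequalities hold together with probability at least $1/16$, so they hold for some typical pair $(x,y)$. Since $p_zq_1(x)q_2(y)$ is at most the unconditional probability of that pair,
\[
p_z\tau_1\tau_2\le1/N^2 .
\]
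Obtain $q_i'$ from $q_i$ by setting the entries greater than $\tau_i$ to zero. Then $q'_i$ has mass more than $3/4$, and $\|q_i'\|_2^2\le\tau_i$. Pairs with $H=-1$ are atypical, so
\[
\frac9{16}-\frac2{16}\ \le\ (q_1')^{\top}Hq_2'\ \le\ 2\sqrt{N\tau_1\tau_2}.
\]
Thus $\tau_1\tau_2\ge1/(21N)$, and hence $p_z\le21/N$.

\emph{Counting edges.} Call an edge \emph{rare} if the walk uses it with probability less than $1/(4s)$. The walk uses a rare edge with probability at most $1/4$. By \eqref{eq:bad} and $0.02+0.32+0.25<1$, some walk has a typical pair of endpoints, visits only good non-sink nodes, and uses no rare edge.

Each edge of this walk has transition probability at least $(1/(4s))/(21/N)=N/(84s)$. In particular, this number is at most one. The walk has at most $d$ edges and its endpoints $(x,y)$ are typical, so
\[
\Big(\frac{N}{84s}\Big)^d\le\widetilde G(x,y)\le\frac2N .
\]
Rearranging gives $s\ge(N/84)(N/2)^{1/d}\ge N^{1+1/d}/168$.
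\end{proof}

\end{document}
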